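# Nearly Tight Bounds on the Number of Benders Cuts for Unit-Weight Critical Node Selection with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical node selection problem asks for $K$ nodes of an $n$-node graph whose deletion disconnects the largest weight of node pairs. Naoum-Sawaya and Buchheim solve its robust version by Benders decomposition. We determine how far better cuts can improve their master problem, for unit weights, a fixed budget $K\ge2$ and a fixed relative tolerance $\varepsilon>0$. For $\varepsilon\le1/(5K)$, their subproblem can require $\Omega(n^K)$ cuts, however the dual solutions are selected. We construct a family of $O(n^{K/2}\log n)$ path-based cuts that suffices on every graph. This is optimal up to the logarithm: among all linear cuts that are valid without the budget constraint, $\Omega(n^{K/2})$ can be necessary, even on sparse graphs and for arbitrarily large $\varepsilon$. When all weights lie within a constant factor of a gravity model, the upper bound extends to interval uncertainty and, with exponent $K/2+O(\varepsilon^{-2})$ for $\varepsilon\le1$, to ellipsoidal uncertainty. Under the same restriction, Gamma-uncertainty can require $\Omega(n^{(1-2\varepsilon)K})$ cuts.

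**Keywords** Critical Nodes, Benders Decomposition, Lower Bounds, Fault-Tolerant Routing.

## 1 Introduction

An instance of the critical node selection problem (CNP) consists of an undirected graph on $n$ nodes, a budget $K$, and a weight for each node pair. The task is to delete at most $K$ nodes so that the disconnected pairs have maximum weight. The problem is used to assess network vulnerability and to plan immunization (Arulselvan et al., 2009). In the robust version, a solution is evaluated under the worst weights in an uncertainty set.

Di Summa et al. (2012) studied integer programs for the CNP based on triangle inequalities and on paths. Naoum-Sawaya and Buchheim (2016) applied Benders decomposition to the robust triangle model. They compute each cut in polynomial time and select cuts through analytic centers, aiming at Pareto-optimality in the sense of Magnanti and Wong (1981). In their experiments, the method performs best on sparse graphs and small budgets, and the type of uncertainty matters little.

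This leaves open how many cuts are needed. One cut per feasible solution gives $O(n^K)$, and we are not aware of a better general upper bound, or of a lower bound, for the CNP. For other problems, Fang et al. (2025) illustrate that Benders decomposition may enumerate much of the feasible set, and Dey et al. (2023) bound the size of general branch-and-bound trees from below.

In this article, we show that for unit weights, fixed $K\ge2$ and any fixed positive tolerance, the best possible exponent is $K/2$. The lower bound covers every linear cut that is valid without the budget constraint. The matching upper bound is the main technical result. It says that every graph has $O(n^{K/2}\log n)$ all-pairs routings such that, after any $K$ node failures, one of them loses almost no pairs beyond those that the failures disconnect.

The closest constructions are the replacement path coverings of Weimann and Yuster (2013), whose size was determined almost exactly by Bilò et al. (2026). For a fixed number $K$ of edge failures and paths of at most $h$ edges, they use about $h^K$ random subgraphs. Our paths may have length $\Theta(n)$, and one member of the family must serve all pairs at once. We borrow the idea of sampling a random superset of the failures, which also underlies the independent set coverings of Lokshtanov et al. (2020). The new step is to show that, after a suitable contraction and a separate treatment of high degree nodes, the sampling rate can be of order $n^{-1/2}$.

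**Contribution of this paper.** For fixed $K\ge2$, we prove (a) that with unit weights and tolerance at most $1/(5K)$, the triangle model can require $\Omega(n^K)$ cuts, (b) the bounds $\Omega(n^{K/2})$ and $O(n^{K/2}\log n)$ just described, and (c) bounds for uncertain weights within a constant factor of a gravity model. For small tolerance and sufficiently large $K$, these show that Gamma-uncertainty is harder for the method than ellipsoidal uncertainty.

**Outline of this paper.** Section 2 defines the classes of cuts. Section 3 proves the lower bounds for unit weights, and Section 4 constructs the routings. Section 5 derives the bounds for each type of uncertainty, and Section 6 concludes.

## 2 Problem Formulation

Let $G=(V,E)$ be a simple graph with $n\ge4$ nodes, and fix $K\ge2$. For $S\subseteq V$, let $D(S)=D_G(S)$ be the set of pairs that meet $S$ or whose nodes lie in different components of $G-S$. Given a compact set $\mathcal U$ of non-negative weight vectors, put
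$$f(S)=\min_{w\in\mathcal U}w(D(S)),\qquad z=\max_{|S|\le K}f(S).$$
We identify sets with their incidence vectors. A *cut* is an affine function $\ell$ on $\mathbb R^V$. It is *valid* if $\ell(S)\ge f(S)$ for all $S\subseteq V$. A family $\mathcal L$ of valid cuts defines the master problem
$$\text{[BMP]:}\quad\max\{\theta:\ \theta\le\ell(x)\ \ \forall\ell\in\mathcal L,\quad e^\top x\le K,\quad x\in\{0,1\}^V\}.$$
The family *certifies tolerance* $\varepsilon$ if the value of [BMP] is at most $(1+\varepsilon)z$. Equivalently, each $S$ with $|S|\le K$ is *covered* by some $\ell\in\mathcal L$, meaning that $\ell(S)\le(1+\varepsilon)z$.

Validity is required for all $S$ because the Benders subproblem does not contain the budget constraint. Otherwise the single inequality $\theta\le z$ would make the question trivial. We consider two classes of valid cuts.

*Triangle cuts* come from dual feasible solutions of the subproblem of Naoum-Sawaya and Buchheim (2016). Its constraints are $0\le y\le1$, the triangle inequalities, and $y_{ij}\le x_i+x_j$ for $ij\in E$. As they show, it is solved by
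$$\overline y_{st}(x)=\min\{1,\operatorname{dist}_x(s,t)\},$$
where edge $ij$ has length $x_i+x_j$. For unit weights, weak duality gives
$$\ell(x)\ge\sum_{\{s,t\}}\overline y_{st}(x)\qquad\forall x\in[0,1]^V.\tag{1}$$

*Path cuts* come from the path inequalities of Di Summa et al. (2012). A *routing* $\rho$ either assigns to a pair $\{s,t\}$ an $s$–$t$ path $P_{st}$ or *abandons* the pair. For $w\in\mathcal U$, define
$$\ell_{w,\rho}(x)=\sum_{\{s,t\}\text{ abandoned}}w_{st}+\sum_{\{s,t\}\text{ routed}}w_{st}\sum_{v\in V(P_{st})}x_v.\tag{2}$$
This cut is valid because every path joining a pair of $D(S)$ meets $S$.

A *gravity model* has weights $\mu_{st}=\pi_s\pi_t$, where $\pi>0$ and $\pi(V)=1$. We say that $\mathcal U$ has *spread* $\Lambda$ if, after a common scaling, some gravity model satisfies $\mu\le w\le\Lambda\mu$ for all $w\in\mathcal U$. Unit weights have spread 1. Constants in asymptotic notation may depend on $K$, $\Lambda$ and the tolerance.

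## 3 Lower Bounds for Unit Weights

### 3.1 Triangle Cuts

The triangle model counts each interior node of a path twice. We exploit this by a midpoint argument, in the spirit of the hiding sets of Kaibel and Weltge (2015).

**Theorem 1** *Let $n>10(K+1)$ be even and $\varepsilon\le1/(5K)$. There is an $n$-node graph with unit weights on which certifying tolerance $\varepsilon$ takes at least $\binom{n/2}{K}$ triangle cuts.*

**Proof.** Take any $(K+1)$-connected graph on $n/2$ *core* nodes, and attach a leaf $v'$ to each core node $v$. Deleting at most $K$ nodes leaves a component with at least $n-2K$ nodes. Hence every set of $K$ core nodes is optimal, and $z=\binom n2-\binom{n-2K}2\le2Kn$.

Let $S\ne S'$ be two such sets, let $x$ be their midpoint, and let $v\in S\setminus S'$. Each $\overline y_{st}$ is concave, so
$$2\overline y_{st}(x)\ge\overline y_{st}(S)+\overline y_{st}(S').$$
Consider the $n-2K-2$ pairs $\{v',t\}$ where $t\ne v,v'$ lies in the large component of $G-S'$. For these pairs the right side is 1. The left side is 2, because every $v'$–$t$ path has length at least $2x_v=1$. By (1), every triangle cut satisfies
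$$\ell(S)+\ell(S')=2\ell(x)\ge2z+n-2K-2>2z+\tfrac45n\ge2(1+\varepsilon)z.$$
Thus no triangle cut covers both sets. $\square$

### 3.2 Arbitrary Valid Cuts

The next bound uses a subdivided complete graph, a familiar gadget in reductions for separation problems (cf. Marx, 2006).

**Theorem 2** *Let $q\ge K+2$ and $n=\binom{q+1}2$. There is an $n$-node graph with unit weights and fewer than $2n$ edges on which, for every $\varepsilon\ge0$, certifying tolerance $\varepsilon$ takes at least*
$$\left(\frac{\sqrt n}{2(1+\varepsilon)K(K+1)}\right)^K$$
*valid cuts.*

**Proof.** Subdivide each edge of the complete graph on $q$ *branch* nodes once. After at most $K$ deletions, the remaining branch nodes lie in one component. This component misses at most $K+\binom K2$ nodes, so $z\le\binom{K+1}2(n-1)$.

Let a valid cut $\ell$ cover a set $S_0$ of $K$ branch nodes. Let $R$ be the union of all sets of $K$ branch nodes that it covers, and put $r=|R|$. Each $v\in R\setminus S_0$ lies in a covered set $S$, so its coefficient in $\ell$ is
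$$\ell(S)-\ell(S\setminus\{v\})\le(1+\varepsilon)z.$$
Adding these coefficients to $\ell(S_0)$ gives $\ell(R)\le r(1+\varepsilon)z$.

Deleting $R$ removes or isolates $\binom{r+1}2$ nodes. Therefore
$$\binom{r+1}2\frac{n-1}2\le f(R)\le r(1+\varepsilon)\binom{K+1}2(n-1),$$
and $r<2(1+\varepsilon)K(K+1)$. The fraction of the $K$-sets of branch nodes that $\ell$ covers is at most $\binom rK/\binom qK\le(r/q)^K$. The claim follows from $q\ge\sqrt n$. $\square$

The proof also applies to cuts that are valid, and used, only on a face of the cube, since $R$ and the sets $S\setminus\{v\}$ stay in that face. Branching on variables and generating local cuts therefore does not avoid the bound.

## 4 Constructing the Routings

Fix a gravity model $\mu$, and let $z_\mu=\max_{|S|\le K}\mu(D(S))$. A routing *fits $S$ with error $\beta$* if

- **(F1)** none of its paths contains two nodes of $S$, and
- **(F2)** the pairs outside $D(S)$ that it abandons or routes through $S$ have $\mu$-weight at most $\beta$.

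**Theorem 3** *Fix $K\ge2$ and $0<\eta\le1$. For every graph and gravity model there are $O(n^{K/2}\log n)$ routings such that each $S$ with $|S|\le K$ is fitted by one of them with error $\eta z_\mu$.*

We first route a single pair around unknown failures. We then contract the graph so that it has no long chains of separating nodes. Finally, we sample a random set of nodes and route all pairs around it.

### 4.1 Routing a Single Pair

We use a theorem of Baswana et al. (2018). Given a digraph and a source, there is a spanning subgraph with in-degrees at most $2^K$ that preserves reachability from the source under every deletion of at most $K$ arcs. It can be found in polynomial time for fixed $K$. Splitting nodes into arcs gives the same statement for node deletions. We combine this with cycle space sampling (Pritchard and Thurimella, 2011).

**Lemma 1** *Let $a\ne b$ be connected nodes of a graph. There is a random $a$–$b$ path with the following property. Every set $S$ of at most $K$ other nodes that does not separate $a$ from $b$ is avoided with probability at least $\gamma=2^{-K2^{K+1}}$.*

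**Proof.** Replace each edge by two opposite arcs and apply the cited theorem with source $a$. Reverse the resulting subgraph and apply the theorem with source $b$. The underlying undirected graph $J$ has degrees at most $2^{K+1}$, and $J-S$ contains an $a$–$b$ path for every $S$ in the statement.

The edge sets of $J$ whose odd degree nodes are exactly $a$ and $b$ form an affine space over $\mathbb F_2$. Choose one uniformly, and take an $a$–$b$ path inside it. Omitting all edges at $S$ is a consistent system of at most $K2^{K+1}$ linear equations, so it holds with probability at least $\gamma$. $\square$

### 4.2 Contracting the Graph

In this and the next subsection, $H$ is a graph on $V$ with at most $(K+1)n$ edges, and
$$T=\max_{|S|\le2}\mu(D_H(S)),\qquad\delta=\frac{\eta}{2K},\qquad g=\lceil2/\delta\rceil,\qquad L=16g+4.$$
If $W$ is a component of $H-\{a,b\}$, then $\pi(W)(1-\pi(W))\le T$. Hence
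$$\pi(W)\le\tfrac12\quad\Longrightarrow\quad\pi(W)\le2T.\tag{3}$$

Start with $V_0=V$. As long as there are $a,b\in V_0$ and a component $W$ of $H-\{a,b\}$ that meets $V_0$ and has $\pi(W)\le\delta T$, remove the nodes of $W$ from $V_0$. Each step makes $W$ a component of $H-V_0$ and leaves the components outside $W$ unchanged.

At termination, call the components of $H-V_0$ *pieces*. Each piece $U$ has at most two neighbors and satisfies $\pi(U)\le\delta T$. A *unit* is a piece or a single node of $V_0$. Let $\overline H$ be the simple graph obtained by contracting each piece. Pieces are pairwise non-adjacent and have degree at most 2 in $\overline H$.

**Lemma 2** *Let $X,Y$ be disjoint sets of units such that $Y$ contains every neighbor of $X$ outside $X$. At most $L|Y|$ units lie in $Y$ or separate, in $\overline H-X$, two connected units of $Y$.*

**Proof.** In each component of $\overline H-X$ that meets $Y$, take a minimal tree containing its units of $Y$. All units to be counted lie in the resulting forest $F$. Since all leaves are in $Y$, at most $2|Y|$ units of $F$ are in $Y$ or have degree at least 3. They divide $F$ into at most $2|Y|$ paths.

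Fix and orient one such path $\Pi$. Call an interior unit $u$ *separating* if the two sides of its tree lie in different components of $\overline H-X-u$. It suffices to show that $\Pi$ has at most $8g+1$ separating units.

Let $v_1,\dots,v_j$ be the separating units from $V_0$, in order. The successor $v$ of a separating piece $u$ is either the end of $\Pi$ or one of the $v_i$. Indeed, $u$ has only one neighbor in $\overline H-X-v$, so a path joining the two sides of $v$ could be chosen to avoid $u$. Hence $\Pi$ has at most $2j+1$ separating units, and it remains to show $j\le4g$.

For $k\ge i+2$, let $W(i,k)$ be the component of $\overline H-X-\{v_i,v_k\}$ containing the part of $\Pi$ strictly between $v_i$ and $v_k$. Since both nodes are separating, $W(i,k)$ contains no other unit of $F$. It therefore misses $Y$ and has no neighbor in $X$. As a node set, it is a component of $H-\{v_i,v_k\}$ that contains $v_{i+1}\in V_0$. The stopping rule gives $\pi(W(i,k))>\delta T$.

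Nested index intervals give nested sets. Intervals that share at most an endpoint give disjoint sets, because these lie on opposite sides of a separating unit. If $j\ge4g+1$, then $W(1,2g+1)$ and $W(2g+1,4g+1)$ are disjoint, and each contains $g$ disjoint sets $W(i,i+2)$. Both have $\pi$-weight greater than $g\delta T\ge2T$, while one has weight at most $1/2$. This contradicts (3). $\square$

A set $X$ of units *spoils* a unit $U\notin X$ if $U$ has a neighbor in $X$, or if two neighbors of $U$ are connected in $\overline H-U$ but not in $\overline H-X-U$. Let $\deg X$ be the sum of the degrees in $\overline H$ of the units of $X$.

**Corollary 1** *A set $X$ spoils at most $L\deg X$ units.*

**Proof.** Let $Y$ be the set of neighbors of $X$ outside $X$, so that $|Y|\le\deg X$. Suppose that $U\notin Y$ is spoiled, as witnessed by its neighbors $u_1,u_2$. A $u_1$–$u_2$ path in $\overline H-U$ must meet $X$. The units just before its first visit and just after its last visit lie in $Y$. In $\overline H-X-U$ they are connected to $u_1$ and $u_2$, respectively. They are thus connected in $\overline H-X$ and separated by $U$, and Lemma 2 applies. $\square$

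### 4.3 Sampling a Routing

The procedure takes a number $d\ge\sqrt n$ and a set $A\subseteq V$ with $|A|\le1$. Put $c_0=\eta/(32KL)$ and $p=c_0/d$.

1. Give each unit two *tokens*, and activate each token independently with probability $p$. If $A\ne\emptyset$, the first token of the unit containing $A$ is always activated. A unit is *active* if it has an active token.
2. Give each unit a *blocked set* $Z_U$, initially $U$. Treat each piece $U$ with two neighbors $a,b$ independently as follows. With probability $1/2$, draw a path $P_U$ by Lemma 1 in $H[U\cup\{a,b\}]$ without the edge $ab$, and set $Z_U=U\setminus V(P_U)$.
3. Abandon the pairs that are not connected in $H$. For any other pair $\{s,t\}$, call $U$ *forced* if $Z_U$ meets every $s$–$t$ path. Abandon the pair if its forced units carry at least two active tokens in total. Otherwise, route it along a path that avoids the blocked sets of all active unforced units, and abandon it if there is no such path.

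**Lemma 3** *There is $c=c(K,\eta)>0$ with the following property. Let $A\subseteq S\subseteq V$ and $|S|\le K$, and suppose that all nodes of $S$ have degree at most $d$ in $H$. Then the routing fits $S$ in $H$ with error $\eta T$ with probability at least $c\,d^{-|S\setminus A|}$.*

**Proof.** Let $\overline S$ be the set of units that meet $S$. Let $R$ be the set of active units outside $\overline S$, and put $X=\overline S\cup R$. We define three events and show that together they imply (F1) and (F2).

**Event $\mathcal E_0$.** We require the following of each $U\in\overline S$.

- Its first token is active, and so is its second if $|S\cap U|\ge2$.
- If $U$ is a piece whose two neighbors are joined by a path with non-empty interior in $U\setminus S$, then $P_U$ is drawn and avoids $S\cap U$. Otherwise $Z_U=U$.

At most $|S\setminus A|$ random tokens are prescribed, so
$$\Pr[\mathcal E_0]\ge(\gamma/2)^Kp^{|S\setminus A|}.$$

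**Event $\mathcal E_1$.** We require that no $U\in R$ is spoiled by $X\setminus\{U\}$.

Each unit outside $\overline S$ is active independently with probability $p'\le2p\le1/2$. Since $X\setminus\{U\}$ is independent of whether $U$ is active,
$$\Pr[U\in R,\ X\setminus\{U\}\text{ spoils }U]=\frac{p'}{1-p'}\Pr[U\notin X,\ X\text{ spoils }U].$$
Moreover, $d\ge2$ and $pn\le c_0d$ give
$$\mathbb E\deg X\le Kd+4p(K+1)n\le2Kd.$$
Summing over $U$ and applying Corollary 1, we find that $\mathcal E_1$ fails with probability at most $4p\cdot L\cdot2Kd=8KLc_0\le1/4$.

**Event $\mathcal E_2$.** For a pair connected in $H$, let $\Sigma_{st}$ be the set of units that meet every $s$–$t$ path. It contains all forced units. Call the pair *bad* if the units of $\Sigma_{st}\setminus\overline S$ carry at least two active tokens. We require that the bad pairs have weight at most $\eta T/2$.

Apply Lemma 2 with no deleted units and with $Y$ consisting of the units of $s$ and $t$. This gives $|\Sigma_{st}|\le2L$.

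For a fixed unit $U$, the pairs with $U\in\Sigma_{st}$ have weight at most $2T$. For a single node this follows from the definition of $T$. For a piece, the pairs with an end in $U$ weigh at most $\pi(U)\le T$, and the others are disconnected by deleting its at most two neighbors. Hence $\sum\mu_{st}|\Sigma_{st}|\le2Tn$.

The expected weight of the bad pairs is therefore at most
$$\sum\mu_{st}\binom{2|\Sigma_{st}|}{2}p^2\le4Lp^2\cdot2Tn\le8Lc_0^2T.$$
By Markov's inequality, $\mathcal E_2$ fails with probability at most $16Lc_0^2/\eta\le1/4$.

The events $\mathcal E_1$ and $\mathcal E_2$ depend only on tokens outside $\overline S$. All three events thus hold with probability at least $c\,d^{-|S\setminus A|}$, where $c=\frac12(\gamma c_0/2)^K$. Assume from now on that they hold. The set $Z=\bigcup_{U\in\overline S}Z_U$ then contains $S$.

**Condition (F1).** A path of the routing meets the blocked set of at most one active unit, and that unit has only one active token. By $\mathcal E_0$, the path contains at most one node of $S$.

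**Condition (F2).** The bad pairs and the pairs with an end in a piece of $\overline S$ together weigh at most $\eta T/2+K\delta T=\eta T$. Let $\{s,t\}\notin D_H(S)$ be any other pair. We show that it is routed and that its path avoids $S$.

Take an $s$–$t$ path in $H-S$. Whenever it enters a piece $U\in\overline S$, it passes from one neighbor of $U$ to the other. By $\mathcal E_0$, this passage can be replaced by $P_U$. Thus $s$ and $t$ are connected in $H-Z$, and no unit of $\overline S$ is forced. Since the pair is not bad, its forced units carry at most one active token.

Now add to $Z$, one at a time, the sets $Z_U$ of the unforced units $U\in R$. We claim that $s$ and $t$ remain connected. Let $Z'$ be the current set and $U$ the next unit. Take $s$–$t$ paths $P_1$ in $H-Z'$ and $P_2$ in $H-Z_U$. If $P_1$ misses $U$, the step is complete, so assume that it meets $U$.

Let $N$ be the set of nodes outside $U$ that are adjacent to $U$ in $H$. By $\mathcal E_1$ and because units are connected, $N$ misses $Z'$, and any two nodes of $N$ connected in $H-U$ are connected in $H-U-Z'$. Each of $s,t$ that lies outside $U$ is joined to $N$ in $H-U-Z'$ by a part of $P_1$. The same property therefore holds for the set $(N\cup\{s,t\})\setminus U$.

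Every maximal subpath of $P_2$ outside $U$ has both ends in this set, so it can be replaced by a path in $H-U-Z'$. Since $Z'\cap U=\emptyset$, the resulting walk avoids $Z'\cup Z_U$. This proves the claim.

Step 3 therefore routes the pair. Its path avoids $Z\supseteq S$, because all units of $\overline S$ are active and unforced. $\square$

### 4.4 Complete Algorithm to Compute the Routings

**Proof of Theorem 3.** By Nagamochi and Ibaraki (1992), $G$ has a spanning subgraph $G'$ with at most $(K+1)n$ edges in which the ends of every omitted edge are joined by $K+1$ internally disjoint paths. Hence $D_{G'}(S)=D_G(S)$ for $|S|\le K$. All degrees below refer to $G'$. Call a node a *hub* if its degree exceeds $\sqrt n$. There are at most $2(K+1)\sqrt n$ hubs.

For each set $B$ of at most $K-2$ hubs, let $H$ be $G'$ without the edges at $B$. Then $D_H(S)=D_G(B\cup S)$ whenever $|B\cup S|\le K$, and so $T\le z_\mu$. No path of a routing in $H$ meets $B$. For $B\subseteq S$ and $|S|\le K$, a routing that fits $S\setminus B$ in $H$ thus fits $S$ in $G$ with the same error.

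Put $M=\lceil3Kc^{-1}\ln n\rceil$. For each $B$, draw independent routings in $H$ as follows.

1. With $A=\emptyset$ and $d=\lceil\sqrt n\rceil$, draw $Md^{K-|B|}$ routings.
2. For each hub $h\notin B$, with $A=\{h\}$ and $d=\deg h$, draw $Md$ routings.

There are $O(n^{i/2})$ sets $B$ of size $i$, and $\sum_h\deg h=O(n)$. The total number of routings is therefore $O(n^{K/2}\log n)$.

Let $|S|\le K$. If $S$ contains at most $K-2$ hubs, let $B$ consist of them and consider the draws of Step 1. Otherwise, let $B$ consist of $K-2$ hubs of $S$. Then $S\setminus B$ has at most two nodes, and a node $h$ of largest degree among them is a hub. In this case consider the draws of Step 2 for $h$.

In both cases, Lemma 3 shows that all these draws fail with probability at most $e^{-cM}\le n^{-3K}$. There are at most $n^{2K}$ sets $S$, so the family fits all of them with probability at least $1-n^{-K}$. $\square$

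## 5 Results for the Uncertainty Sets

Let $\mathcal U$ have spread $\Lambda$ and let $0<\varepsilon\le1$. Apply Theorem 3 with $\eta=\varepsilon/(2\Lambda)$, and let $\rho$ fit $S$. By (F1), each pair is counted at most once in (2). By (F2) and $z_\mu\le z$,
$$\ell_{w,\rho}(S)\le w(D(S))+\varepsilon z/2\qquad\forall w\in\mathcal U.\tag{4}$$
It remains to count the scenarios that are needed.

### 5.1 Interval and Scenario based Uncertainty

**Theorem 4** *Let $\mathcal U$ have spread $\Lambda$ and let $0<\varepsilon\le1$. If $\mathcal U$ is a singleton or a box, then $O(n^{K/2}\log n)$ path cuts certify tolerance $\varepsilon$. If it consists of $m$ scenarios, then $O(mn^{K/2}\log n)$ path cuts suffice. In both cases, each $S$ with $|S|\le K$ has a cut with $\ell(S)\le f(S)+\varepsilon z$.*

**Proof.** A box can be replaced by its lower corner. Combine every scenario with every routing, and apply (4) to a worst scenario for $S$. $\square$

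This gives a cut selection rule: at a master solution $S$, add the cut of the family that is smallest at $S$. If this cut is already present, then the master value is at most $f(S)+\varepsilon z$, and the algorithm stops.

Some restriction on the weights is needed for the scenario bound.

**Theorem 5** *Let $\varepsilon\ge0$, $q\ge2$ and $n=3Kq$. There is an $n$-node instance with $K+1$ positive scenarios on which certifying tolerance $\varepsilon$ takes at least $q^K$ valid cuts.*

**Proof.** Take $K$ disjoint cycles, each alternating between $q$ *terminals* and $q$ *connectors*, and attach a leaf to every connector. Scenario $0$ gives weight 1 to each pair of terminals on a common cycle. Scenario $i\ge1$ gives weight 1 to each pair formed by a connector of cycle $i$ and its leaf. All other weights are zero.

A feasible set with positive value in scenarios $1,\dots,K$ consists of one connector or leaf from each component. It then has value zero in scenario $0$, so $z=0$. Add a small positive constant to all weights, so that $2(1+\varepsilon)z<1$.

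Let $S\ne S'$ each consist of one connector per cycle. Every valid cut satisfies
$$\ell(S)+\ell(S')=\ell(S\cup S')+\ell(S\cap S')\ge f(S\cup S')+f(S\cap S').\tag{5}$$
The union contains two connectors of one cycle, so $f(S\cup S')\ge1$. Hence no cut covers both sets. $\square$

### 5.2 Gamma-Uncertainty

In the model of Bertsimas and Sim (2004), at most $\Gamma$ weights deviate from their nominal values.

**Theorem 6** *Fix $0\le\varepsilon<1/2$. Consider the complete graph with nominal weights 2, maximum deviations 1, and $\Gamma=\binom n2-\binom{n-K}2$, so that $\mathcal U$ has spread 3. Certifying tolerance $\varepsilon$ takes $\Omega(n^{K-\lfloor2\varepsilon K\rfloor})$ valid cuts.*

**Proof.** Here $|D(S)|=|S|n-\binom{|S|+1}2$ and $f(S)=2|D(S)|-\min\{\Gamma,|D(S)|\}$, so $z=\Gamma\le Kn$. Suppose that a cut covers two $K$-sets with $|S\setminus S'|=j$. By (5),
$$2(1+\varepsilon)Kn\ge(K+2j)n+(K-j)n-O(1).$$
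For large $n$ this forces $j\le2\varepsilon K$. A cut therefore covers $O(n^{\lfloor2\varepsilon K\rfloor})$ of the $\binom nK$ sets. $\square$

### 5.3 Ellipsoidal Uncertainty

For ellipsoids, Maurey's sampling argument (Pisier, 1981) gives a number of scenarios that does not depend on $K$.

**Theorem 7** *Let $\mathcal U$ be an ellipsoid of spread $\Lambda$, let $0<\varepsilon\le1$, and put $\tau=\lceil4\Lambda^2/\varepsilon^2\rceil$. Then $O(n^{K/2+2\tau}\log n)$ path cuts certify tolerance $\varepsilon$.*

**Proof.** Write $\mathcal U=\{w_0+Qu:\|u\|\le1\}$, and write the row of $Q$ for $\{s,t\}$ as $\mu_{st}a_{st}^\top$. Since $0\le w\le\Lambda\mu$ on $\mathcal U$, we have $\|a_{st}\|\le\Lambda/2$. For each average $b'$ of $\tau$ vectors $a_{st}$, repetitions allowed, keep the scenario given by $u=-b'/\|b'\|$, or by $u=0$ if $b'=0$. This yields at most $n^{2\tau}$ scenarios.

Let $|S|\le K$ and $D=D(S)$. If $D$ is empty, then every scenario attains $f(S)$. Otherwise, put $b=\sum_{\{s,t\}\in D}\mu_{st}a_{st}/\mu(D)$, so that
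$$f(S)=w_0(D)-\mu(D)\|b\|.$$
Draw $\tau$ pairs from $D$ independently, with probabilities proportional to $\mu$. The average $b'$ of their vectors satisfies $\mathbb E\|b-b'\|^2\le\Lambda^2/(4\tau)$. Some outcome therefore has $\|b-b'\|\le\varepsilon/4$, and its vector $u$ satisfies
$$u^\top b\le-\|b'\|+\varepsilon/4\le-\|b\|+\varepsilon/2.$$
The corresponding scenario has $w(D)\le f(S)+\varepsilon z/2$. Combine every kept scenario with every routing and apply (4). $\square$

### 5.4 Results Summary

Table 1 collects the bounds for weights of bounded spread. For spread 3, $0<\varepsilon<1/4$ and $K$ sufficiently large in terms of $\varepsilon$, the lower bound for Gamma-uncertainty exceeds the upper bound for ellipsoids. The type of uncertainty therefore affects the worst case of the method, although it had little effect in the experiments of Naoum-Sawaya and Buchheim (2016).

Table 1: Worst-case number of cuts for fixed $K\ge2$, $0<\varepsilon<1/2$ and spread $\Lambda$.

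| Weights | Cuts | Bound |
|---|---|---|
| Unit, with $\varepsilon\le1/(5K)$ | triangle | $\Theta(n^K)$ |
| Unit or interval | all valid | $\Omega(n^{K/2})$ and $O(n^{K/2}\log n)$ |
| $m$ scenarios | path | $O(mn^{K/2}\log n)$ |
| Ellipsoidal | path | $n^{K/2+O(\Lambda^2/\varepsilon^2)}$ |
| Gamma, with $\Lambda=3$ | all valid | $\Omega(n^{(1-2\varepsilon)K})$ |

## 6 Conclusion

For unit weights, a fixed budget $K\ge2$ and a small fixed tolerance, better cuts reduce the worst-case size of the Benders master problem from order $n^K$ to order $n^{K/2}\log n$. Linear cuts that are valid without the budget constraint can save at most the logarithm. Further progress requires cuts that use the budget or a different master problem, for instance one with additional variables.

The constants in our construction are large, and we make no claim about its practical speed. It remains open whether the logarithm is needed, and whether the exponent $K/2$ suffices for a single scenario with arbitrary weights.
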